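\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\gcai}{\textsc{GCAI}}
\newcommand{\csr}{f^{\mathrm{CSR}}}
\newcommand{\lsr}{f^{\mathrm{LSR}}}
\newcommand{\fw}{\mathrm{fw}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\tp}{\mathrm{top}}

\title{Group Control for Procedural Rules:\\ Below the Number of Distinguished Individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textsc{Group Control by Adding Individuals} (\gcai) under the consensus-start-respecting and the liberal-start-respecting rules. Yang and Dimitrov solved both problems in $O^*(2^\ell)$ time, where $\ell$ is the number of distinguished individuals. We replace $\ell$ by two smaller parameters. Both are defined through \emph{forks}, which are pairs of qualification chains leading from one addable individual to two distinguished ones. The fork number $\sigma$ and the fork width $\fw$ satisfy $\fw\le\sigma\le\ell-1$ on every instance, and both gaps can be arbitrarily large. We solve \gcai{} for both rules in $O^*(2^\sigma)$ time and polynomial space, and also in $O^*(2^{O(\fw)})$ time. We then consider instances in which each addable individual leads to at most $d$ distinguished individuals without passing through another one. These are polynomial-time solvable for $d=1$ and NP-hard for $d=2$. Using two recent results that follow the refutation of the Exponential Time Hypothesis, we solve them in $O^*(2^{\varepsilon\ell})$ time for all fixed $d$ and $\varepsilon>0$. All our algorithms are deterministic.
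\end{abstract}

\section{Introduction}

In group identification, the members of a society state whom among themselves they regard as qualified, and a social aggregation rule turns these opinions into a set of socially qualified individuals~\cite{KR}. The two classical procedural rules start from an initial set and repeatedly admit everyone who is qualified by a current member. The consensus-start-respecting rule starts from those qualified by everybody. The liberal-start-respecting rule starts from those who qualify themselves.

Yang and Dimitrov~\cite{YD18} introduced \textsc{Group Control by Adding Individuals} (\gcai), which asks whether $\ell$ distinguished individuals can all be made socially qualified by admitting at most $k$ outsiders. They proved it NP-hard for both rules. Their later paper~\cite{YD22} shows that it is fixed-parameter tractable (FPT) with respect to $\ell$, with running time $O^*(2^\ell)$.

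That algorithm pays a factor of two for every distinguished individual. We show that one needs to pay only where an added individual can serve two distinguished individuals at once. We call this pattern a \emph{fork}. The \emph{fork number} $\sigma$ is the least number of individuals that must lose their distinguished status for all forks to disappear. The \emph{fork width} $\fw$ measures how tree-like a set meeting all forks can be. We always have $\fw\le\sigma\le\ell-1$, and both gaps are unbounded.

For both rules and on all instances, we solve \gcai{} in $O^*(2^\sigma)$ time and polynomial space (Theorem~\ref{thm-sigma}). This contains the bound of~\cite{YD22}, with the same base. Our main result is that \gcai{} is FPT even with respect to the fork width, in $O^*(2^{O(\fw)})$ time (Theorem~\ref{thm-fw}). Neither algorithm needs any structure to be supplied with the input. We then bound the \emph{reach}, the number of distinguished individuals that one addable individual can serve. \gcai{} is NP-hard at reach two (Theorem~\ref{thm-hard}), so unless $\mathrm{P}=\mathrm{NP}$ neither result extends to forks with three ends. However, for every fixed reach and every $\varepsilon>0$ it can be solved in $O^*(2^{\varepsilon\ell})$ time (Theorem~\ref{thm-reach}). Only this last theorem relies on the recent preprints~\cite{KKN,Gaspers}. We do not lower the base $2$ for unrestricted instances measured by $\ell$ alone.

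\section{Related Works}

Further control and bribery problems in group identification are studied in~\cite{ERY,BBKL,Junker}. For \gcai{} under the procedural rules we know of no improvement on~\cite{YD22}. The algorithm there is a reduction to \textsc{Directed Steiner Tree}, which for small integer weights and $\ell$ terminals can be solved in $O^*(2^\ell)$ time~\cite{DW,BHKK}. Nederlof's branching walks~\cite{Nederlof} give this bound in polynomial space. Theorem~\ref{thm-sigma} combines his technique with the matrix-tree theorem. Applying inclusion--exclusion to one part of an instance and a determinant to the rest is an idea of Bj\"orklund~\cite{Bjorklund}; see also~\cite{BKK}.

The closest work to Theorem~\ref{thm-fw} is by Jansen and Swennenhuis~\cite{JS}. They showed that \emph{undirected} \textsc{Steiner Tree} is FPT with respect to the size of a multiway cut of the terminals, and solvable in single-exponential time with respect to the terminal-free treewidth. Fork width is a hybrid width of the same kind~\cite{EGHK}. The undecomposed parts in~\cite{JS} contain at most one terminal each. Ours are directed and may contain arbitrarily many interconnected terminals, so fork width can be zero while both of their parameters are unbounded. On the other hand, they allow general edge weights, whereas our vertex weights are $0$ and $1$. The main new step is to compute what such a part contributes across its boundary. We combine the contributions in the manner of the determinant-based dynamic programming of Bodlaender et al.~\cite{BCKN}.

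After the refutations of the Exponential Time Hypothesis~\cite{Anthropic,OpenAI}, Koana, Kumabe, and Nederlof~\cite{KKN} and Chen, Mao, and Zhang~\cite{CMZ} solved \textsc{Set Cover} with small sets in subexponential time, and Gaspers~\cite{Gaspers} added weights. Kundu et al.~\cite{KPSXZ} derived an algorithm for \textsc{Directed Steiner Tree} that is subexponential in the number of vertices, which can be much larger than $\ell$. Theorem~\ref{thm-reach} extends the \textsc{Set Cover} result for constant set size to a setting where a set becomes usable only after a specified element has been covered. Its proof follows the strategy of~\cite{KKN}: a rank bound, then containers, then a sparse constraint system.

\section{Preliminaries}

The notation $O^*(\cdot)$ hides factors polynomial in the input size. A problem is FPT with respect to a parameter $\kappa$ if it can be solved in $O^*(f(\kappa))$ time for a computable function~$f$.

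\subsection{Social Aggregation Rules}

Let $N$ be a set of $n$ individuals. A \emph{profile} is a map $\varphi:N\times N\to\{0,1\}$, and $a$ \emph{qualifies} $b$ if $\varphi(a,b)=1$. The digraph $G_\varphi$ on $N$ has an arc $(a,b)$ whenever $a$ qualifies $b$. Let $T\subseteq N$. Under the consensus-start-respecting rule $\csr$, a member of $T$ is \emph{initial} if all members of $T$ qualify her. Under the liberal-start-respecting rule $\lsr$, she is initial if she qualifies herself. For either rule $f$, the set $f(\varphi,T)$ of \emph{socially qualified} individuals consists of those reachable in $G_\varphi[T]$ from an initial individual.

\subsection{Group Control}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textsc{Group Control by Adding Individuals} (\gcai) for a rule $f$\\[1mm]
\textbf{Input:} A profile $\varphi$ over $N$, sets $\emptyset\ne S\subseteq T\subseteq N$, and an integer $k$.\\
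\textbf{Question:} Does $S\subseteq f(\varphi,T\cup U)$ hold for some $U\subseteq N\setminus T$ with $|U|\le k$?}}
\end{center}

The members of $S$ are \emph{distinguished}, and $\ell=|S|$. We assume $0\le k\le n$.

\subsection{A Useful Graph Problem}

A \emph{rooted instance} consists of a loopless digraph $G$ on $V\cup\{r\}$ with no arc entering $r$, sets $\emptyset\neq S\subseteq T\subseteq V$, and an integer $k$. A vertex $v\in V\setminus T$ is \emph{addable} and has weight $w(v)=1$. All other vertices have weight $0$. A \emph{solution} is an out-tree in $G$ that is rooted at $r$, contains $S$, and has weight at most $k$. Components and adjacency refer to the undirected graph underlying $G-r$. We write $\bd(C)$ for the set of vertices outside $C$ that are adjacent to~$C$.

Following~\cite{YD22}, with minor changes, we associate rooted instances with an instance of \gcai. Start from $G_\varphi$ without its loops.
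\begin{itemize}
\item For $\lsr$ there is one rooted instance. For each individual who qualifies herself, replace her incoming arcs by one arc from $r$.
\item For $\csr$ there is one rooted instance for each $a^*\in N$ who is qualified by all of $T\cup\{a^*\}$. Delete the individuals who do not qualify $a^*$, and replace the arcs entering $a^*$ by one arc from $r$. If $a^*\notin T$, move her into $T$ and lower $k$ by one, discarding the instance if $k$ becomes negative.
\end{itemize}

\begin{lemma}[cf.~\cite{YD22}]\label{lem-rooted}
An instance of \gcai{} is a YES-instance if and only if one of its rooted instances has a solution.
\end{lemma}

\begin{proof}
For $\lsr$, a path from an initial individual can be shortened to start at its last initial individual. Hence the socially qualified members of $T\cup U$ are those reachable from $r$ within $T\cup U$.

For $\csr$, a successful set $U$ yields an initial individual $a^*$, because $S\neq\emptyset$. An individual $a^*\in T\cup U$ is initial exactly when all of $T\cup U$ qualify her. In that case she qualifies every other initial individual, so the socially qualified individuals are those reachable from $a^*$ within $T\cup U$. Arcs entering $a^*$ do not affect this reachability.
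\end{proof}

\subsection{Forks}

Fix a rooted instance and let $K\subseteq S$. A \emph{$K$-path} is a directed path whose last vertex, and no other, lies in $K$. A \emph{$K$-fork} is a pair of $K$-paths that start at the same addable vertex and end at different vertices. The two paths may overlap. A \emph{fork} is an $S$-fork.

The \emph{fork number} $\sigma$ is the minimum size of a set $P\subseteq S$ such that there is no $(S\setminus P)$-fork. The \emph{reach} is the maximum, over all addable vertices $a$, of the number of distinguished vertices at which an $S$-path from $a$ ends. Thus there is no fork exactly when the reach is at most one.

A \emph{fork decomposition} consists of a set $X\subseteq V$ and a tree whose nodes carry \emph{bags} $\beta_i\subseteq X$, such that
\begin{enumerate}
\item[(1)] $X$ contains a vertex of every fork;
\item[(2)] for each $v\in X$, the nodes whose bags contain $v$ form a nonempty subtree;
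\item[(3)] any two adjacent vertices of $X$ lie in a common bag; and
\item[(4)] for each component $C$ of $G-X$, some bag contains $\bd(C)$.
\end{enumerate}
Its \emph{width} is the largest size of a bag. The \emph{fork width} $\fw$ is the minimum width of a fork decomposition. For an instance of \gcai, each of the three parameters is the maximum over its rooted instances. A maximum over an empty set is zero.

\begin{observation}
Every instance satisfies $\fw\le\sigma\le\ell-1$.
\end{observation}

Indeed, no $K$-fork exists if $|K|=1$. Moreover, a fork that avoids $P$ is an $(S\setminus P)$-fork, so an optimal $P$ gives a fork decomposition with one bag.

One may also take $X$ to be $V\setminus T$, a multiway cut of $S$, or any superset of $S$. Hence $\fw$ is at most the number of addable individuals and at most the size of a multiway cut, and it exceeds the treewidth and the terminal-free treewidth by at most one.

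To see that the gaps are unbounded, join each ordered pair of distinguished individuals by its own directed path of addable individuals. Then $\fw=\sigma=0$, while all four quantities just mentioned grow with $\ell$. If instead there is a single addable individual and she qualifies all of $S$, then $\fw\le1$ and $\sigma=\ell-1$.

\subsection{Algebraic Tools}

A map $\pi:U\to U\cup\{r\}$ is \emph{acyclic} if iterating it leads from every vertex of $U$ to $r$. Determinants over a commutative ring can be computed with polynomially many ring operations~\cite{Berkowitz}.

The \emph{exterior algebra} over a commutative ring $R$ has generators that anticommute and square to zero. With $m$ generators it has a basis of $2^m$ monomials, so an operation in it takes $2^{O(m)}$ operations in $R$. An element is \emph{even} (\emph{odd}) if all its monomials have even (odd) degree. Even elements commute with everything. Odd elements anticommute and square to zero, so substituting odd elements for generators is a homomorphism.

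We give each vertex $v\ne r$ two generators $\eta_v,\theta_v$, and we put $\theta_r=0$ and $\Omega_U=\prod_{v\in U}\eta_v\theta_v$. Every element $F$ can be written uniquely as $F'\Omega_U+F''$, where $F'$ involves no generator of $U$ and each monomial of $F''$ lacks some generator of $U$. Put $\partial_UF=F'$. This operator is linear, preserves evenness, and commutes with multiplication by elements involving no generator of $U$. Also $\partial_{U\cup U'}=\partial_U\partial_{U'}$ for disjoint $U,U'$. The next identity is a classical form of the matrix-tree theorem (cf.~\cite{Abdesselam}).

\begin{lemma}\label{lem-acyclic}
For $\pi:U\to U\cup\{r\}$, the product $\prod_{v\in U}\eta_v(\theta_v-\theta_{\pi(v)})$ equals $\Omega_U$ if $\pi$ is acyclic, and $0$ otherwise.
\end{lemma}

\begin{proof}
Along a cycle the elements $\theta_v-\theta_{\pi(v)}$ sum to zero, so their product vanishes. If $\pi$ is acyclic, multiply the factors in an order where $\pi(v)$ precedes $v$. When we come to $v$, either $\pi(v)=r$ or $\theta_{\pi(v)}$ is already a factor. In both cases only $\eta_v\theta_v$ survives.
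\end{proof}

\section{Our Results}

We begin with the two algorithms for arbitrary profiles and then turn to bounded reach. By Lemma~\ref{lem-rooted}, each algorithm only has to solve one rooted instance.

\subsection{The General Domain}

If there is no $K$-fork, the paths that lead to different members of $K$ cannot share any cost. A determinant can therefore take care of all of $K$.

\begin{theorem}\label{thm-sigma}
\gcai{} for $\csr$ and for $\lsr$ can be solved in $O^*(2^\sigma)$ time and polynomial space, where $\sigma\le\ell-1$ is the fork number.
\end{theorem}

\begin{proof}
We first find an optimal set $P$ by branching, starting from $P=\emptyset$. Suppose there is an $(S\setminus P)$-fork with ends $b,b'$, which can be tested by graph search. It remains an $(S\setminus P')$-fork for every $P'\supseteq P$ that contains neither $b$ nor $b'$. So we branch on adding $b$ or $b'$. Iterative deepening finds an optimal $P$ in $O^*(2^\sigma)$ time and polynomial space. Let $K=S\setminus P$.

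A \emph{branching walk} at $v$ is an ordered rooted tree whose root is labeled $v$ and whose other nodes are labeled by vertices of $V\setminus K$, such that the labels of every parent and child form an arc of $G$. A \emph{configuration} consists of
\begin{itemize}
\item an acyclic map $\pi:K\to K\cup\{r\}$;
\item for each $t\in K$, a walk from $\pi(t)$ to $t$ with all inner vertices in $V\setminus K$; and
\item a branching walk at each vertex of $K\cup\{r\}$ and at each inner position of these walks.
\end{itemize}
Its \emph{occurrences} are the inner positions of the walks and the non-root nodes of the branching walks. Its \emph{size} is the number of occurrences, and its \emph{cost} is the number of occurrences of addable vertices. It is \emph{good} if it has size at most $n^2$ and cost at most $k$, and every vertex of $P$ occurs.

We claim that a solution exists if and only if a good configuration exists.

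$(\Leftarrow)$ The vertices used by a good configuration include $S$, have total weight at most $k$, and are reachable from $r$ through one another.

$(\Rightarrow)$ Take a solution. For $t\in K$, let $\pi(t)$ be its nearest proper ancestor in $K\cup\{r\}$, and use the tree path from $\pi(t)$ to $t$. No addable vertex lies on two of these paths, since it would start a $K$-fork. Together with $r$, the paths form a subtree containing $K$. For each vertex $v$ of this subtree, the remaining branches at $v$ form a branching walk. Attach it at one position of $v$, and attach one-node branching walks at its other positions. Every vertex of $P$ now occurs, no addable vertex occurs twice, and no vertex occurs more than $n$ times. So the configuration is good.

It remains to count good configurations. Let $x$ mark size and $\xi$ mark cost, and compute modulo $x^{n^2+1}$ and $\xi^{k+1}$. Fix $Z\subseteq P$ and forbid occurrences of vertices of $Z$. Splitting off the first child shows that the generating polynomial $B_v$ of the branching walks at $v$ satisfies
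\[
B_v=1+B_v\sum_{\substack{u\in V\setminus(K\cup Z)\\ (v,u)\text{ an arc}}}x\,\xi^{w(u)}B_u .
\]
This determines all $B_v$, degree by degree in $x$. For $t\in K$ and $a\in(K\cup\{r\})\setminus\{t\}$, put
\[
L_{a,t}=\sum_{a,v_1,\dots,v_j,t}\ \prod_{i=1}^{j}x\,\xi^{w(v_i)}B_{v_i},
\]
where the sum is over the walks from $a$ to $t$ with inner vertices in $V\setminus(K\cup Z)$. Only $0\le j\le n^2$ matters, so $L_{a,t}$ can be computed by matrix powering. Let $\Delta$ be the $K\times K$ matrix with $\Delta_{t,t}=\sum_a L_{a,t}$ and $\Delta_{t,a}=-L_{a,t}$ for $a\ne t$. The directed matrix-tree theorem~\cite{Tutte} says that $\det\Delta$ is the sum of $\prod_tL_{\pi(t),t}$ over all acyclic $\pi$. Hence
\[
Q_Z=\det\Delta\cdot\prod_{a\in K\cup\{r\}}B_a
\]
enumerates the configurations that avoid $Z$. By inclusion--exclusion, $\sum_{Z\subseteq P}(-1)^{|Z|}Q_Z$ enumerates the good ones. Their number is at most $2^{n^{O(1)}}$, so we may compute modulo a larger integer of polynomial length. Each $Q_Z$ then takes polynomial time, and we add the $2^\sigma$ terms one at a time.
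\end{proof}

Fork width requires more. A path that enters a distinguished vertex may now share its cost with paths that enter several vertices of $X$, and those vertices pass the qualification on. We start with the decomposition, whose construction is given in the Appendix.

\begin{lemma}\label{lem-decomposition}
A fork decomposition of width at most $39\max\{1,\fw\}$ can be computed in $O^*(2^{O(\fw)})$ time.
\end{lemma}

Next we cut solutions into pieces, in a form that also serves Section~\ref{sec-reach}. Let $X\subseteq V$ and $d\ge1$ be such that $G-X$ has reach at most $d$. For a component $C$ of $G-X$, put $K_C=S\cap C$. Given $Y\subseteq X$, we define two kinds of \emph{links} $e=(a,H)$, each with a \emph{tail} $a$, a nonempty set $H$ of \emph{heads} not containing $a$, and a cost $c(e)$.
\begin{itemize}
\item A \emph{link of $C$} has $H\subseteq K_C\cup(Y\cap\bd(C))$ with $|H\cap K_C|\le d$, and $a\in K_C\cup(Y\cap\bd(C))\cup\{r\}$. Its cost is the least weight of a set $J\subseteq C\setminus S$ such that each head is reachable from $a$ by a path with all inner vertices in $J$. We omit the link if there is no such $J$.
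\item Each arc $(a,v)$ with $a\in Y\cup\{r\}$ and $v\in Y$ gives a link $(a,\{v\})$ of cost zero.
\end{itemize}
Links that come from different components or arcs count as different. Computing $c(e)$ is a vertex-weighted directed Steiner tree problem with $|H|$ terminals, which takes $O^*(2^{|H|})$ time~\cite[Theorem~1]{YD22}.

A \emph{plan} consists of a set $Y$ with $S\cap X\subseteq Y\subseteq X$ and a set of links for $Y$, such that the head sets partition $S\cup Y$ and the map sending each head to its tail is acyclic. Its cost is $w(Y)$ plus the costs of its links.

\begin{lemma}\label{lem-plan}
There is a solution if and only if there is a plan of cost at most $k$.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Take $S\cup Y$ together with an optimal set $J$ for each link of a component. This set has weight at most $k$. By acyclicity, all of $S$ is reachable from $r$ within it.

$(\Rightarrow)$ Take a solution, and let $Y$ consist of its vertices in $X$. For $v\in S\cup Y$, let $Q_v$ be the tree path to $v$ from its nearest proper ancestor in $S\cup Y\cup\{r\}$. The inner vertices of $Q_v$ avoid $S\cup X$. Therefore either $Q_v$ is an arc within $Y\cup\{r\}$, or its vertices outside $X\cup\{r\}$ lie in one component of $G-X$.

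Put two vertices in the same class if their paths have the same first addable inner vertex. A vertex whose path has no addable inner vertex forms a class alone. Two paths that share an inner vertex coincide up to that vertex. Hence the paths of a class have a common start, and paths of different classes share no addable inner vertex. If a class has first addable inner vertex $u\in C$, then it has at most $d$ members in $K_C$, because $u$ has an $S$-path inside $C$ to each of them.

So each class, with the common start of its paths as tail, is a link. Its cost is at most the number of addable inner vertices on those paths. These links form a plan of cost at most $k$.
\end{proof}

There are at most $2^{O(n^2)}$ plans. Fix a larger integer $M$ of polynomial length, and let $R=(\mathbb Z/M\mathbb Z)[\xi]/(\xi^{k+1})$. For a link $e=(a,H)$ define the even elements
\[
\nu(e)=\prod_{v\in H}\eta_v(\theta_v-\theta_a),\qquad \mu(e)=\xi^{c(e)}\nu(e),
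\]
and let
\begin{equation}\label{eq-gamma}
\Gamma=\sum_{S\cap X\subseteq Y\subseteq X}\xi^{w(Y)}\;\partial_{S\cup Y}\prod_{e\text{ a link for }Y}(1+\mu(e))\ \in R .
\end{equation}
Because of the generators $\eta_v$, a set of links contributes only if its head sets partition $S\cup Y$. By Lemma~\ref{lem-acyclic}, the coefficient of $\xi^j$ in $\Gamma$ is thus the number of plans of cost $j$, for each $j\le k$. So a solution exists if and only if $\Gamma\ne0$.

The difficulty in evaluating~\eqref{eq-gamma} is that the sets $K_C$ can be large. The following lemma removes their generators at polynomial cost. It is an algorithmic form of the change of variables for Berezin integrals~\cite{Berezin}, in the spirit of Lagrange--Good inversion~\cite{Good}.

Let $\mathcal B$ be an exterior algebra over $R$, and adjoin generators $\theta_1,\dots,\theta_h$. Write each element $F$ as a combination of sorted monomials in the new generators, with coefficients from $\mathcal B$ on the left. Let $\tp(F)\in\mathcal B$ be the coefficient of $\theta_1\cdots\theta_h$. Put $\mathcal B'=\mathcal B[\tau]/(\tau^{h+1})$, where $\tau$ is a commuting variable.

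\begin{lemma}\label{lem-core}
Let $F_1,\dots,F_h$ be explicitly given odd elements of degree at most two in $\theta_1,\dots,\theta_h$, and let $E$ be any element. Then $\tp(EF_1\cdots F_h)$ can be computed with polynomially many (in $h$) operations in $\mathcal B'$ and one evaluation of $E$ at odd elements of $\mathcal B'$.
\end{lemma}

\begin{proof}
Put $\widetilde F_i=\theta_i+\tau F_i$. The required value is the coefficient of $\tau^h$ in $\tp(E\widetilde F_1\cdots\widetilde F_h)$.

We first find a common zero of the $\widetilde F_i$. Let $\alpha^{(0)}=(0,\dots,0)$ and $\alpha^{(j+1)}_i=-\tau F_i(\alpha^{(j)})$. All these entries are odd elements of $\mathcal B'$. By induction, $\alpha^{(j+1)}-\alpha^{(j)}$ is divisible by $\tau^{j+1}$. Hence $\alpha=\alpha^{(h)}$ satisfies $\widetilde F_i(\alpha)=0$ for all $i$.

Now apply the homomorphism that fixes $\mathcal B'$ and sends $\theta_i$ to $\theta_i+\alpha_i$. It changes each monomial only by terms of smaller degree in the $\theta_i$, so it preserves $\tp$. The image of $\widetilde F_i$ has no constant term, so it is
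\[
\sum_{j=1}^h A_{ij}\theta_j+(\text{terms of degree two}),
\]
where the $A_{ij}\in\mathcal B'$ are even because the image is odd. Every monomial of degree greater than $h$ in the $\theta_i$ is zero. Thus the product of the $h$ images is $\det(A)\,\theta_1\cdots\theta_h$, and only the constant term $E(\alpha)$ of the image of $E$ contributes. We obtain
\[
\tp(E\widetilde F_1\cdots\widetilde F_h)=E(\alpha)\det(A).
\]
The vector $\alpha$ and the matrix $A$ come from substitutions into polynomials with $O(h^2)$ terms. The determinant is taken over the commutative ring of even elements of $\mathcal B'$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm-fw}
\gcai{} for $\csr$ and for $\lsr$ is FPT with respect to the fork width. It can be solved in $O^*(2^{O(\fw)})$ time.
\end{theorem}

\begin{proof}
Compute a fork decomposition by Lemma~\ref{lem-decomposition}, with set $X$ and width $g$. Since $G-X$ has no fork, we use links with $d=1$. There are $O^*(2^g)$ of them over all choices of $Y$, and each has at most $g+1$ heads. We evaluate~\eqref{eq-gamma} in two steps.

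\emph{Step 1: the components.} For a component $C$ of $G-X$, let
\[
\Phi_C=\partial_{K_C}\prod_{e\text{ a link of }C}(1+\mu(e)).
\]
This element depends on $Y$ only through $Y\cap\bd(C)$. It is even and lies in the exterior algebra $\mathcal B$ on the at most $2g$ generators of $Y\cap\bd(C)$. We compute it for each of the at most $2^g$ choices of this set.

Identify $K_C$ with $\{1,\dots,h\}$. Let $E$ be the product of $1+\mu(e)$ over the links of $C$ that have no head in $K_C$. For $t\in K_C$, let
\[
F_t=\sum_{\substack{e=(a,H)\text{ a link of }C\\ t\in H}}\xi^{c(e)}(\theta_t-\theta_a)\prod_{v\in H\setminus\{t\}}\eta_v(\theta_v-\theta_a).
\]
Here $H\setminus\{t\}\subseteq\bd(C)$, because $d=1$. So among the generators of $K_C$, each summand involves only $\theta_t$ and possibly $\theta_a$. Thus $F_t$ is odd and has degree at most two in $\theta_1,\dots,\theta_h$. Neither $E$ nor any $F_t$ involves $\eta_1,\dots,\eta_h$.

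Two links with a common head have product zero. Hence the product defining $\Phi_C$ equals $E\prod_t(1+\eta_tF_t)$, and
\[
\Phi_C=\partial_{K_C}\Bigl(E\prod_{t=1}^h\eta_tF_t\Bigr)=\tp(EF_1\cdots F_h).
\]
For the last equality, moving $\eta_1,\dots,\eta_h$ to the front produces the same sign in $\prod_t\eta_tF_t$ as in $\Omega_{K_C}$, and both $E$ and $\tp(EF_1\cdots F_h)$ are even. We can evaluate $E$ factor by factor. So Lemma~\ref{lem-core} yields $\Phi_C$ in $O^*(2^{O(g)})$ time.

\emph{Step 2: the set $X$.} A \emph{table} with scope $X'\subseteq X$ assigns to each $Y'\subseteq X'$ an even element that involves only generators of $Y'$. Step~1 gives a table with scope $\bd(C)$ for each component $C$. Each arc within $X\cup\{r\}$ gives a table whose scope consists of its ends in $X$. Its value is $1+\mu(e)$ if the link $e$ of the arc is available, and $1$ otherwise. The generators of $K_C$ occur only in links of $C$. Hence, writing $\Phi_j$ for the tables and $X_j$ for their scopes,
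\begin{equation}\label{eq-tables}
\Gamma=\sum_{S\cap X\subseteq Y\subseteq X}\xi^{w(Y)}\,\partial_Y\prod_j\Phi_j(Y\cap X_j).
\end{equation}
Every scope is contained in a bag.

We eliminate the vertices of $X$ one by one. Repeatedly delete leaves whose bag is contained in the neighboring bag. If $X\neq\emptyset$, some bag $\beta$ now has a vertex $z$ that occurs in no other bag. All scopes containing $z$ lie in $\beta$. Multiply their tables into one table $\Psi$ with scope $\beta$, and replace it by
\[
\Psi'(Y')=[z\notin S]\,\Psi(Y')+\xi^{w(z)}\,\partial_{\{z\}}\Psi(Y'\cup\{z\})\qquad(Y'\subseteq\beta\setminus\{z\}),
\]
where $[z\notin S]$ is $1$ if $z\notin S$ and $0$ otherwise. Delete $z$ from $X$ and from $\beta$. No other table depends on $z$ or involves its generators, so~\eqref{eq-tables} still holds. Every scope is still contained in a bag. Each elimination takes $O^*(2^{O(g)})$ time. Once $X$ is empty, $\Gamma$ is the product of the remaining values.
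\end{proof}

\subsection{The Domains of Bounded Reach}\label{sec-reach}

Instances of reach at most one have $\sigma=0$, so Theorem~\ref{thm-sigma} solves them in polynomial time. This does not extend to reach two.

\begin{theorem}\label{thm-hard}
\gcai{} for $\csr$ and for $\lsr$ is NP-hard on instances of reach two.
\end{theorem}

\begin{proof}
We reduce from \textsc{Directed Hamiltonian Path} on a digraph with vertices $1,\dots,h$, where $h\ge2$. The set $S$ consists of individuals $b_{i,v}$ and $c_v$ for $1\le i,v\le h$. Let $T=S\cup\{a_0\}$ and $k=|S|/2=(h^2+h)/2$. A \emph{connector} $(a;b,b')$ is an individual outside $T$ who is qualified by $a$ and qualifies $b$ and $b'$. We create
\begin{itemize}
\item a connector $(a_0;b_{1,v},c_v)$ for each vertex $v$;
\item a connector $(b_{i,u};b_{i+1,v},c_v)$ for each arc $(u,v)$ and each $i<h$; and
\item a \emph{final} connector $(b_{h,u};b,b')$ for each vertex $u$ and all distinct $b,b'\in S$.
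\end{itemize}
Everybody, including $a_0$, qualifies $a_0$, and there are no further qualifications. Under both rules, $a_0$ is the only initial individual, whichever connectors are added. There is one rooted instance, and in it each connector has exactly two outneighbors, both distinguished. So the reach is two.

$(\Rightarrow)$ Given a Hamiltonian path $v_1,\dots,v_h$, add the $h$ corresponding connectors. They make all $b_{i,v_i}$ and all $c_v$ socially qualified. Pair up the other $h^2-h$ distinguished individuals by final connectors qualified by $b_{h,v_h}$. This uses $k$ connectors.

$(\Leftarrow)$ Suppose at most $k$ connectors suffice. Distinguished individuals are qualified only by connectors, and $|S|=2k$. So exactly $k$ connectors are added, all are socially qualified, and their pairs partition $S$. At most $h<k$ of them are not final, since each of those uses some $c_v$. Hence some $b_{h,u}$ is socially qualified. A shortest path from $a_0$ to such an individual uses no final connector. It therefore visits $b_{1,v_1},\dots,b_{h,v_h}$ for a walk $v_1,\dots,v_h$ in the digraph. Its connectors have disjoint pairs, so $c_{v_1},\dots,c_{v_h}$ are distinct and the walk is a Hamiltonian path.
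\end{proof}

Although bounded reach does not give polynomial time, it allows any base greater than one. We use the following two results.

\begin{lemma}[{\cite[Lemma~3.1]{KKN}}]\label{lem-containers}
Let $\mathcal F$ be a family of subsets of an $m$-element set that is closed under taking subsets. Let $\rho$ be a positive integer and $D\ge1$, and suppose that fewer than $D^\rho$ members of $\mathcal F$ have size at most $\rho$. Given a membership test for sets of size at most $\rho$, one can list fewer than $D^\rho$ sets, called containers, each of size less than $2\rho D$, such that every member of $\mathcal F$ lies in a container. This takes $D^{2\rho}m^{O(1)}$ steps and tests.
\end{lemma}

\begin{lemma}[{\cite[Theorem~1]{Gaspers}}, Boolean case]\label{lem-csp}
For every $\varepsilon'>0$ there is a constant $C_{\varepsilon'}$ with the following property. Consider constraints on Boolean variables, each being a function of at most $b$ variables with values in a commutative ring, and suppose their arities sum to at most $\Lambda$. The sum over all assignments of the product of the constraints can be computed deterministically with $C_{\varepsilon'}^{\,b}\,2^{\varepsilon'\Lambda}$ operations, besides reading the input.
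\end{lemma}

\begin{theorem}\label{thm-reach}
For all fixed $d\ge1$ and $\varepsilon>0$, \gcai{} for $\csr$ and for $\lsr$ can be solved in $O^*(2^{\varepsilon\ell})$ time on instances of reach at most $d$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem-plan} with $X=\emptyset$. The links $e_1,\dots,e_m$ have at most $d$ heads each, so they and their costs can be computed in polynomial time. We will choose constants $\delta\in(0,1/2)$, $\varepsilon'>0$, and $q\in\mathbb N$. By Theorem~\ref{thm-sigma} we may assume $\ell\ge d/\delta$.

\emph{Step 1: reducing to $O(\ell)$ links.} For a set $A$ of links, put
\[
\omega(A)=\sum_{e_i\in A}\bigl(2^mc(e_i)+2^{i-1}\bigr),\qquad \nu(A)=\prod_{e\in A}\nu(e),
\]
where the product is taken over $\mathbb Q$. Distinct sets have distinct values of $\omega$, and a cheaper set has a smaller value. The element $\nu(A)$ is homogeneous of degree $2\sum_{(a,H)\in A}|H|$, which we call the degree of $A$. Call $A$ \emph{standard} if $\nu(A)$ is not in the span of the $\nu(A')$ with $\omega(A')<\omega(A)$. We need three facts.

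First, if a plan exists, then the plan minimizing $\omega$ is standard. Indeed, by Lemma~\ref{lem-acyclic}, a set of degree $2\ell$ has product $\Omega_S$ if it is a plan and $0$ otherwise.

Second, subsets of standard sets are standard. Suppose $A_0\subseteq A$ and $\nu(A_0)$ is a combination of elements $\nu(A')$ with $\omega(A')<\omega(A_0)$. Multiply by $\nu(A\setminus A_0)$. The terms where $A'$ meets $A\setminus A_0$ vanish, since $\nu(e)^2=0$. The other terms belong to sets $A'\cup(A\setminus A_0)$ of smaller value than $A$. So $A$ is not standard.

Third, the products of the standard sets are linearly independent, as one sees by considering the set of largest value in a dependency.

Let $\rho=\lceil\delta\ell/d\rceil$ and $D=(3/\delta)^{2d}$, so that $\delta\ell\le d\rho\le2\delta\ell$. By the third fact, the number of standard sets of degree at most $2d\rho$ is at most
\[
\sum_{j\le2d\rho}\binom{2\ell}{j}<\Bigl(\frac{3\ell}{d\rho}\Bigr)^{2d\rho}\le D^\rho\le(3/\delta)^{4\delta\ell}.
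\]
They include all standard sets of size at most $\rho$. We list them by increasing degree, starting from the empty set. The candidates of a given degree are the sets obtained by adding one link to a standard set of lower degree. By the second fact, every standard set of that degree is a candidate. Scan the candidates by increasing $\omega$, and keep one if its product is outside the span of those already kept. Every $\nu(A')$ is spanned by products of standard sets of the same degree and of value at most $\omega(A')$, so exactly the standard sets are kept. Gaussian elimination does this in $O^*(D^{O(\rho)})$ time.

Lemma~\ref{lem-containers} now gives fewer than $D^\rho$ containers, each with fewer than $2\rho D$ links. If a plan exists, then some container includes a cheapest plan.

\emph{Step 2: solving one container.} As in~\eqref{eq-gamma}, it suffices to compute $\partial_S\prod_e(1+\mu(e))\in R$, where $e$ ranges over the container. Each link involves at most $2d+1$ generators. Put $L=2\rho D(2d+1)$, so that $L/\ell$ is bounded in terms of $d$ and $\delta$.

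Order the generators so that their sorted product is $\Omega_S$. Split the container into $q$ groups of almost equal size. Each group involves at most $L/q+2d+1$ generators. Expand the product $\Pi_i$ of the factors of group $i$ into sorted monomials, which takes $O^*(2^{O(L/q)})$ time. Introduce a Boolean variable $y_{i,\gamma}$ for each generator $\gamma$ involved in group $i$. There are at most $L$ variables, and at most $q$ for each generator. So we can cut the order of the generators into at most $q+1$ intervals, each having at most $L/q+q$ variables.

An assignment selects one monomial from each $\Pi_i$. It contributes only if every generator is selected exactly once. Its contribution is then the product of the selected coefficients, times $-1$ for each \emph{inversion}, that is, each pair $y_{i,\gamma}=y_{i',\gamma'}=1$ with $i<i'$ and $\gamma>\gamma'$. Let $n_{ij}$ be the number of generators that group $i$ selects in interval $j$. The number of inversions between different intervals is $\sum_{i<i',\,j>j'}n_{ij}n_{i'j'}$, so its parity depends only on the parities of the $n_{ij}$.

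We treat each of the at most $2^{q(q+1)}$ choices of these parities separately. For each group, a constraint returns the selected coefficient of $\Pi_i$ if the parities are as prescribed, and $0$ otherwise. For each interval, a constraint returns the sign of the inversions inside it if each of its generators is selected exactly once, and $0$ otherwise. The arities are at most $L/q+q+2d+1$ and sum to at most $2L$. Lemma~\ref{lem-csp} computes the resulting sum in $O^*(C_{\varepsilon'}^{L/q}2^{2\varepsilon'L})$ time. We add these sums with the signs given by the parities.

The total running time is
\[
O^*\Bigl((3/\delta)^{O(\delta\ell)}\cdot 2^{2\varepsilon'L}\cdot(2C_{\varepsilon'})^{O(L/q)}\Bigr).
\]
Choosing first $\delta$ small, then $\varepsilon'$ small, and finally $q$ large makes each of the three factors at most $2^{\varepsilon\ell/3}$.
\end{proof}

\section{Concluding Remarks}

We strengthened the fixed-parameter tractability of \gcai{} for both procedural rules by replacing the number of distinguished individuals with the fork number and the fork width. We also lowered the base of the running time on instances of bounded reach. Table~\ref{tab} collects the results. The algorithms work on arbitrary rooted instances, so they apply to \textsc{Directed Steiner Tree} with vertex weights $0$ and $1$.

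\begin{table}[ht]
\centering
\caption{The complexity of \gcai{} for $\csr$ and $\lsr$. Always $\fw\le\sigma\le\ell-1$.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}\hline
instances & result & reference\\ \hline
all & $O^*(2^\ell)$ time & \cite{YD22}\\
all & $O^*(2^\sigma)$ time, polynomial space & Theorem~\ref{thm-sigma}\\
all & $O^*(2^{O(\fw)})$ time & Theorem~\ref{thm-fw}\\ \hline
reach at most one & polynomial time & Theorem~\ref{thm-sigma}\\
reach two & NP-hard & Theorem~\ref{thm-hard}\\
fixed reach & $O^*(2^{\varepsilon\ell})$ time for each $\varepsilon>0$ & Theorem~\ref{thm-reach}\\ \hline
\end{tabular}
\end{table}

If forks were defined with three ends instead of two, both parameters would be zero on the instances of Theorem~\ref{thm-hard}. In this sense the definition cannot be relaxed unless $\mathrm{P}=\mathrm{NP}$.

We leave open whether unrestricted \gcai{} can be solved in $O^*((2-\varepsilon)^\ell)$ time for some $\varepsilon>0$. By the hardness reductions in~\cite{YD22}, this would give the same bound for \textsc{Set Cover} on $\ell$ elements with sets of arbitrary size, which the results of~\cite{KKN,CMZ} do not cover.

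\section*{Appendix}

We prove Lemma~\ref{lem-decomposition}. The recursion follows the scheme of Robertson and Seymour~\cite{RS}, which Jansen, de Kroon, and W{\l}odarczyk~\cite{JKW} adapted to hybrid widths. We find the required separators by threshold rounding of a linear program, a method familiar from multiway cuts~\cite{GVY}.

Let $G'$ be an induced subgraph of $G-r$. Its forks are the forks of $G$ that it contains. For $A\subseteq V(G')$, say that a set $Z\subseteq V(G')$ \emph{cleans} $A$ if no component of $G'-Z$ both meets $A$ and contains a fork.

\begin{lemma}\label{lem-clean}
In polynomial time one can find a set that cleans $A$ and has at most nine times the minimum size.
\end{lemma}

\begin{proof}
Give each vertex a length $y_v\ge0$. The length of a path is the sum over its vertices, including both ends. Minimize $\sum_vy_v$ subject to the following constraints: for every fork and every undirected path from $A$ to its start, the lengths of these three paths sum to at least $1$. The indicator vector of a cleaning set is feasible. A violated constraint can be found by shortest-path computations, so an optimal $y$ can be computed in polynomial time.

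Let $p_0(v)$ be the least length of an undirected path from $A$ to $v$. For $b\in S$, let $d_b(v)$ be the least length of an $S$-path from $v$ to $b$. Let $p_1(v)\le p_2(v)$ be the two smallest entries of $(d_b(v))_{b\in S}$. Missing values are $\infty$. Feasibility says that $p_0(a)+p_1(a)+p_2(a)\ge1$ for each addable $a$. For $\lambda\in[0,1/3)$, put
\[
Z_\lambda=\{v : p_j(v)-y_v\le\lambda<p_j(v)\text{ for some }j\in\{0,1,2\}\}.
\]
For uniformly random $\lambda$, a vertex $v$ lies in $Z_\lambda$ with probability at most $9y_v$. There are $O(n)$ different sets $Z_\lambda$, and we return a smallest one. It remains to show that each $Z_\lambda$ cleans $A$. We use that
\begin{equation}\label{eq-uncut}
v\notin Z_\lambda\ \text{ and }\ p_j(v)-y_v\le\lambda\quad\text{imply}\quad p_j(v)\le\lambda .
\end{equation}

Suppose a fork with start $a$ lies in a component of $G'-Z_\lambda$ that meets $A$. Applying~\eqref{eq-uncut} along a path from $A$ to $a$ in that component gives $p_0(a)\le\lambda$.

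Consider one path of the fork, with end $b$. We show, going backwards, that each of its vertices $v$ satisfies $d_b(v)\le\lambda$ or $p_2(v)\le\lambda$. For $v=b$ this follows from $p_1(b)=d_b(b)=y_b$ and~\eqref{eq-uncut}. Let $u$ be the predecessor of $v$. Then $u\notin S$, so $d_{b'}(u)\le y_u+d_{b'}(v)$ for all $b'\in S$. If $p_2(v)\le\lambda$, then $p_2(u)\le\lambda$ by~\eqref{eq-uncut}. Otherwise $d_b(u)-y_u\le\lambda$. Now either $d_b(u)=p_1(u)$ or $p_2(u)\le d_b(u)$, and~\eqref{eq-uncut} gives the claim for $u$ in both cases.

The two paths of the fork have different ends, so the claim yields $p_2(a)\le\lambda$. Hence $p_0(a)+p_1(a)+p_2(a)\le3\lambda<1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-separator}
Let $g\ge1$ be an integer, and let $W\subseteq V(G')$ have size $30g$. In $O^*(2^{30g})$ time one can either conclude that $\fw>g$, or find a set $Z$ of size at most $9g$ such that every component of $G'-Z$ containing a fork has at most $20g$ vertices of $W$.
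\end{lemma}

\begin{proof}
For each $A\subseteq W$ we form two candidates. One is the set given by Lemma~\ref{lem-clean}. The other is a minimum vertex set meeting all undirected paths between $A$ and $W\setminus A$, possibly using vertices of $W$. We test each candidate directly. We must show that one succeeds if $\fw\le g$.

Intersecting an optimal fork decomposition with $V(G')$ gives a fork decomposition of $G'$ of width at most $g$. Let $X$ be its set. Call a vertex set \emph{heavy} if it has more than $15g$ vertices of $W$.

Suppose a component $C$ of $G'-X$ is heavy. Then $\bd(C)$, taken in $G'$, cleans $A=W\cap C$ and has size at most $g$. So the first candidate for $A$ has size at most $9g$. After its removal, every component with a fork avoids $A$, and this candidate succeeds.

Suppose no component of $G'-X$ is heavy. We claim that $G'-\beta$ has no heavy component for some bag $\beta$. Otherwise each $G'-\beta_i$ has a heavy component $D_i$, which must meet $X$. Since $D_i$ is connected, conditions (2)--(4) imply that the nodes whose bags meet $D_i$ form a nonempty subtree. Any two heavy sets $D_i,D_j$ share a vertex $v$. If $v\in X$, their subtrees intersect. If $v$ lies in a component $C$ of $G'-X$, then both sets meet $\bd(C)$, and their subtrees intersect at a bag containing $\bd(C)$. Pairwise intersecting subtrees have a common node $i$. Then $\beta_i$ meets $D_i$, which is impossible. This proves the claim.

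Partition $W$ into its intersections with the components of $G'-\beta$ and the singletons of $W\cap\beta$. Each part has size at most $15g$. Some union $A$ of parts has size between $10g$ and $20g$: take one part of size at least $10g$ if there is one, and otherwise add parts until the size reaches $10g$. The bag $\beta$ meets all paths between $A$ and $W\setminus A$, so the second candidate for $A$ has size at most $g$. After its removal, each component avoids $A$ or avoids $W\setminus A$, and this candidate succeeds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-decomposition}]
We try $g=1,2,\dots$ until the following recursion, started at $(G-r,\emptyset)$, ends without concluding that $\fw>g$. This happens for some $g\le\max\{1,\fw\}$.

A call $(G',W)$ with $|W|\le29g$ returns a fork decomposition of $G'$ of width at most $39g$ whose root bag contains $W$. If $|V(G')|\le30g$, return the single bag $V(G')$. Otherwise enlarge $W$ to size $30g$ and obtain $Z$ from Lemma~\ref{lem-separator}. For each component $C$ of $G'-Z$ that contains a fork, call
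\[
\bigl(G'[C\cup Z],\ (W\cap C)\cup Z\bigr).
\]
The second argument has size at most $29g$. Let $X_C$ be the set of the returned decomposition. Attach the returned trees below a new root bag $W\cup Z$, and let $X=W\cup Z\cup\bigcup_CX_C$.

A fork that avoids $Z$ lies in one of these components $C$, so it meets $X_C$. This gives~(1). A vertex that is used both in the tree of a recursive call and outside it lies in the root bag of that call and in $W\cup Z$. This gives~(2). Two adjacent vertices of $X$ lie both in $W\cup Z$ or both in some $X_C$, which gives~(3). A component of $G'-X$ either is a component of some $G'[C\cup Z]-X_C$, with the same boundary, or has its boundary in $W\cup Z$. This gives~(4).

Finally, the sets $V(G')\setminus W$ of the calls at one depth are pairwise disjoint, and they are nonempty for calls that recurse. They shrink strictly along each branch, because $W$ is enlarged. So there are $O(n^2)$ calls that recurse, each with at most $n$ children, and the total time is $O^*(2^{30g})$.
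\end{proof}

\end{document}
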